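# Observation Interference and Uncertainty About Human Rationality in Assistance Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI assistant that shares a human's goals may still want to hide information from her, because more information can make a noisy decision maker choose worse. We determine exactly when this incentive exists in partially observable assistance games, for humans who trade reward against a convex cost of precise action. This class includes the maximum causal entropy form of Boltzmann rationality. First, we prove that the incentive is absent from every game if and only if the assistant's prior over the human's rationality parameter has a nonincreasing density, given the shape of her noise. This holds for any horizon, with private information on both sides, and even if the assistant can learn the parameter during play. Second, under strict versions of these conditions, every optimal assistant withholds only information that the human would have ignored. Third, for any known noise shape and any prior over rationality, we compute the exact worst-case cost of forbidding interference. It approaches 100% of the attainable reward when rationality is known, and it is below 4% for a log-uniform prior spanning four orders of magnitude. Finally, we settle the existence question for humans who instead apply a choice rule to their true continuation values.

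## 1. Introduction

In an assistance game, a human and an AI assistant maximize one reward function, whose parameters only the human knows (Hadfield-Menell et al., 2016). The hope is that safe behavior will follow from the assistant's objective without being imposed. The off-switch game is the standard example: an assistant that is uncertain about the reward has a reason to allow its own shutdown (Hadfield-Menell et al., 2017). Partial observability complicates this conclusion (Garber et al., 2024).

Emmons et al. (2025) ask whether an assistant in a partially observable assistance game (POAG) would interfere with the human's observations. For a perfectly rational human, they conclude that the assistant's overall policy need not destroy information. For a Boltzmann-rational human, they show that interference can be strictly optimal at every value of the rationality parameter $\beta$. Since real humans make mistakes, this suggests that a designer must choose between an unrealistic human model and an assistant that wants to hide things.

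We show that there is a third option. **An assistant that is suitably uncertain about how rational the human is has no incentive to interfere, in any game.** The exact condition is that its prior density for $\beta$ be nonincreasing (Section 4). A uniform prior on $(0,B)$ qualifies, as does an exponential prior. We allow arbitrary joint uncertainty about the shape and scale of the human's noise, and prove that no other kind of uncertainty works.

We then quantify the incentive under other priors (Section 5). The worst-case cost of transparency is the gap between the survival function of $\beta$ and its convex envelope. The assistant achieves the best possible guarantee by optimizing against that envelope, so the designer need not identify which actions interfere. Section 6 treats a second way of extending noisy choice to several time steps.

The closest work concerns one-shot disclosure. Lipnowski et al. (2020) study a benevolent principal and an inattentive agent with a known attention cost. They show that full disclosure is always optimal exactly when there are two states. Our argument removes that restriction when the cost is suitably uncertain (Corollary 4.6). Feng et al. (2024, 2026) study persuasion of a two-action logit receiver with unknown $\beta$, by a sender who favors one action. Kolotilin (2018) gives conditions for full revelation to a privately informed receiver with two actions. Whitmeyer (2026) characterizes the belief-updating rules under which information never hurts; our human updates correctly but acts noisily.

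Several of our tools are classical. The sufficiency proof combines the envelope theorem (Milgrom and Segal, 2002) with Khinchine's (1938) representation of monotone densities. Averaging an envelope formula over types, and ironing the result, go back to Myerson (1981). Density conditions play a related role in the study of commitment versus flexibility (Amador et al., 2006). For one Boltzmann decision, the envelope formula is the known relation between the softmax and mellowmax operators (Asadi and Littman, 2017; Kozuno et al., 2017). Our contributions are the characterization over all dynamic games and all priors, and the exact price of transparency.

## 2. Preliminaries / Setup

### 2.1 Partially Observable Assistance Games

We use the POAGs of Emmons et al. (2025), with finite sets of states, reward parameters, actions and observations. Nature draws $(s_0,\theta)$ and shows $\theta$ to the human **H**. At step $t$, **H** plays $a_t\in\mathcal A$, where $|\mathcal A|\ge2$, and the assistant **A** plays $u_t$. Both earn $r_t=R(s_t,a_t,u_t;\theta)$. The state then transitions, and the players' observations are drawn from $O(\cdot,\cdot\mid s_{t+1},a_t,u_t)$.

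The *return* is $\sum_{t=0}^T\gamma^tr_t$, where $0<\gamma\le1$, and $\gamma<1$ if $T=\infty$. A human history is $h=(\theta,a_0,o_1,\dots,a_{t-1},o_t)$. We write $\sigma$ for **H**'s policy and $\pi$ for **A**'s. Each may randomize and depend on that player's whole history. The expected return is $J(\sigma,\pi)$.

### 2.2 Noisy Humans and Priors over Them

We model noise as a cost of acting precisely (cf. Fudenberg et al., 2015; Geist et al., 2019).

**Definition 2.1.** A *shape* is a continuous convex function $c:\Delta(\mathcal A)\to\mathbb R$, normalized so that $\min c=0$ and $\max c=\log|\mathcal A|$. A *type* is a shape $c$ together with a rationality $\beta\in(0,\infty]$. A human of this type responds to $\pi$ with a policy attaining

$$W_{c,\beta}(\pi)=\max_\sigma\Big[J(\sigma,\pi)-\tfrac1\beta C_c(\sigma,\pi)\Big],\qquad C_c(\sigma,\pi)=\mathbb E\sum_t\gamma^tc\big(\sigma(\cdot\mid h_t)\big).$$

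Ties are broken toward higher return. The resulting return is $J_{c,\beta}(\pi)$.

The *Boltzmann shape* is $\log|\mathcal A|$ minus Shannon entropy. It gives the maximum causal entropy model (Ziebart et al., 2010). In an undiscounted game with one consequential human decision, it coincides with the Boltzmann model of Emmons et al. Other shapes give, for example, probit or nested logit choice (Hofbauer and Sandholm, 2002).

The type is drawn once from a prior $\mu$, independently of $(s_0,\theta)$, and only **H** knows it. **A** commits to a policy, which **H** knows. The assistant cares only about the return, not about **H**'s effort. Its policy is *optimal* if it maximizes

$$J_\mu(\pi)=\mathbb E_{(c,\beta)\sim\mu}\,J_{c,\beta}(\pi).$$

**Definition 2.2.** The prior $\mu$ is *monotone* if $S_c(b)=\mu(\beta\ge b\mid c)$ is convex on $(0,\infty)$ for almost every $c$. Equivalently, given $c$, the parameter $\beta$ has a nonincreasing density on $(0,\infty)$, possibly with an atom at $\infty$.

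## 3. Defining Observation Interference

Following Blackwell (1953), one policy is less informative than another if **H** could produce its observations from the other's. Emmons et al. compare single observations given the current state. We compare whole histories, since a signal that says less about the current state may say more about what **A** has seen (cf. Lehrer et al., 2010; de Oliveira, 2018).

Let $\xi=(s_{0:t},r_{0:t})$. Let $p_\pi(h,a,\xi)$ be the probability of $(\theta,o_{1:t},\xi)$ when **A** follows $\pi$ and **H** is made to play the actions in $h$, followed by $a$.

A *filter* $G(\hat h\mid h)$ randomly rewrites the observations in $h$, keeping $\theta$ and the actions. It cannot look ahead: $\sum_{\hat o}G(\hat h\,a\,\hat o\mid h\,a\,o)=G(\hat h\mid h)$.

**Definition 3.1.** We call $\hat\pi$ a *garbling* of $\pi$, written $\pi\succeq\hat\pi$, if some filter satisfies

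$$p_{\hat\pi}(\hat h,a,\xi)=\sum_hG(\hat h\mid h)\,p_\pi(h,a,\xi)\quad\text{for all }\hat h,a,\xi.\tag{1}$$

The policy $\hat\pi$ *interferes* if some $\pi$ has $\pi\succeq\hat\pi$ but not $\hat\pi\succeq\pi$. Otherwise it is *transparent*.

Thus a policy interferes if another policy has the same effect on the world and tells **H** strictly more. We also use an action-level notion, which holds **A**'s own observation fixed.

**Definition 3.2.** An action $\hat u$ is a *noisy copy* of $u$ if they have the same transitions and rewards, and some kernel $K$ satisfies

$$O(\hat o,o^{\mathbf A}\mid s',a,\hat u)=\sum_oO(o,o^{\mathbf A}\mid s',a,u)\,K(\hat o\mid o,a)$$

for all arguments. It is *interfering* if it is a noisy copy of some action that is not a noisy copy of it.

## 4. Monotone Priors Are Exactly the Priors with No Incentive for Interference

### 4.1 Uncertainty Can Reverse the Assistant's Preference

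We begin with an example of Emmons et al.

**Example 4.1.** **H** must pick one of two command flags. The worse flag pays 0, and the better one pays 1 or 7 with equal probability. The `man` page reveals both payoffs. The `tldr` page reveals only which flag is better.

For a Boltzmann human with $\beta=1$, `man` yields about 3.862 and `tldr` about 3.928, so **A** interferes. Now let $\beta$ be uniform on $(0,2)$, which has the same mean. A choice between payoffs $d$ and $0$ then yields

$$\frac12\int_0^2\frac{d\,e^{\beta d}}{1+e^{\beta d}}\,\mathrm d\beta=\frac12\log\frac{1+e^{2d}}2 .$$

This is convex in $d$. Now `man` yields about 3.685 and `tldr` about 3.654, so **A** is transparent.

### 4.2 The Characterization

**Theorem 4.2.** *Fix $\mathcal A$ and any prior $\mu$ over types. The following are equivalent.*

1. *The prior $\mu$ is monotone.*
2. *In every POAG, $\pi\succeq\hat\pi$ implies $J_\mu(\pi)\ge J_\mu(\hat\pi)$.*
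3. *Every POAG has an optimal assistant policy that is transparent.*

*If $\mu$ is not monotone, then statements 2 and 3 fail in a finite-horizon POAG where both players receive the same observations and the assistant's only choice is whether to hide one signal.*

Sufficiency rests on a change of variables that removes the human's irrationality from the assistant's problem.

**Proposition 4.3.** *For every monotone $\mu$ there is a prior $\nu$ such that, in every POAG and for every $\pi$,*

$$J_\mu(\pi)=\mathbb E_{(c,B)\sim\nu}\,W_{c,B}(\pi).$$

On the right, the human maximizes exactly the quantity being averaged. She can always discard information, so more information cannot lower that quantity.

One might expect **A** to do better by first estimating $\beta$, and then interfering only with the types who benefit. Theorem 4.2 covers such policies. Intuitively, a human who anticipates this treatment adjusts her earlier behavior to keep her information, and the adjustment costs at least what the interference gains.

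For necessity, we build games in which information unlocks shortcuts that save effort but may lower the return. These games approximate arbitrary smooth nonnegative test functions on the space of types, so they detect every failure of monotonicity. The proofs are in Appendices A and B.

### 4.3 Optimal Assistants Withhold Only What the Human Would Ignore

Theorem 4.2 provides one transparent optimal policy. A designer would also like a guarantee about all optimal policies.

**Theorem 4.4.** *Let $\mu$ be monotone. Suppose almost every shape is strictly convex, and the conditional density of $\beta$ is strictly decreasing wherever it is positive. Let $\hat\pi$ be any optimal policy, and let $\pi\succeq\hat\pi$ through a filter $G$. Then, for almost every type with $\beta<\infty$, the responses $\sigma$ to $\pi$ and $\hat\sigma$ to $\hat\pi$ satisfy*

$$\sigma(\cdot\mid h)=\hat\sigma(\cdot\mid\hat h)$$

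*for every pair $(h,\hat h)$ that has positive probability when the human, facing $\pi$, applies $\hat\sigma$ to the output of $G$.*

For example, take a Boltzmann human and an exponential prior. Undoing any garbling by an optimal assistant would change none of her choice probabilities.

There is also an action-level guarantee. As in Emmons et al., **A** has *no private information* if its observation is always a fixed function of **H**'s.

**Corollary 4.5.** *If $\mu$ is monotone and the assistant has no private information, then some deterministic optimal policy never takes an interfering action.*

The sufficiency argument extends to the model of Lipnowski et al. (2020). There, a principal offers a distribution $P$ of posteriors over a finite state space. The agent picks a garbling $Q$ of $P$ to maximize $J(Q)-C(Q)/\beta$, and the principal receives the material payoff $J(Q)$. Both functions are continuous, $C\ge0$ vanishes at no information, and ties favor the principal.

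**Corollary 4.6.** *If $\beta$ is private and has a nonincreasing density, then full disclosure is optimal in this model for any number of states.*

## 5. The Convex Envelope of the Prior Determines the Price of Transparency

The true distribution of $\beta$ may not be monotone. We now ask what transparency costs in that case.

Fix any known shape $c$ and any prior $\mu$ on $\beta$. Let $S(b)=\mu(\beta\ge b)$, and let $\breve S$ be the greatest convex function below $S$ on $[0,\infty)$. Then $\breve S$ is the survival function of a monotone prior $\breve\mu$, which we call the *ironed prior*. Define

$$\kappa=\inf_{b:\,S(b)>0}\frac{\breve S(b)}{S(b)},\qquad\delta=\sup_{b\ge0}\big(S(b)-\breve S(b)\big),\qquad\mathrm{OPT}=\sup_\pi J_\mu(\pi).$$

**Theorem 5.1.** *In every POAG with returns in $[0,\bar R]$, every policy $\pi$ that is optimal for $\breve\mu$ satisfies*

$$J_\mu(\pi)\ge\kappa\cdot\mathrm{OPT}\qquad\text{and}\qquad J_\mu(\pi)\ge\mathrm{OPT}-\delta\bar R,$$

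*and at least one such policy is transparent. For every $c$ and $\mu$, neither constant can be improved, even if $\pi$ is replaced by the best transparent policy for $\mu$.*

The constants do not depend on the noise shape, and the guarantees do not degrade with the size or length of the game.

**Corollary 5.2.** *If $\beta<\infty$ is known, then $\kappa=0$ and $\delta=1$. If $\log\beta$ is uniform on an interval of length $L\ge1$, then*

$$1-\kappa=\delta=\frac1{eL}.$$

So with known rationality, transparency can cost almost everything, whatever the shape of the noise. The experiments of Emmons et al. vary $\beta$ from $0.01$ to $100$. Under a log-uniform prior on that range, some transparent policy earns more than 96% of a positive optimum in every POAG with nonnegative returns. The proofs are in Appendix C.

## 6. For Stepwise Humans, the Answer Depends on Whether Rationality Persists

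The human of Definition 2.1 takes her future effort into account. In the multistep model of Emmons et al., she instead applies a softmax to her true expected future rewards. We now treat that model and its generalization to arbitrary choice rules. In this section $T<\infty$ and $\gamma=1$.

**Definition 6.1.** A *stepwise human* with choice rule $\varphi:\mathbb R^{\mathcal A}\to\Delta(\mathcal A)$ plays $\sigma(\cdot\mid h)=\varphi(Q(h,\cdot))$. Here $Q(h,a)$ is the expected remaining reward from playing $a$ and then following $\sigma$. Write $V_\varphi(y)=\varphi(y)\cdot y$.

**Theorem 6.2.**

1. *Garbling never raises a stepwise human's expected return, in any POAG, if and only if $V_\varphi$ is convex.*
2. *Suppose $\beta\sim\mu$ is redrawn at every step, so that $\varphi(y)=\mathbb E\,\mathrm{softmax}(\beta y)$. Then $V_\varphi$ is convex for every action set if and only if $\mu$ is monotone.*
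3. *Suppose $\beta\sim\mu$ is drawn once, and the human uses $\varphi(y)=\mathrm{softmax}(\beta y)$ throughout. If $\mu(\beta<\infty)>0$, then some two-step POAG has no transparent optimal policy.*

Here $\beta=\infty$ means uniform choice among the best actions. Part 3 marks a real limit: when $\beta$ persists, the guarantee of Theorem 4.2 depends on the human anticipating her own effort. The proof is in Appendix D.

## 7. Conclusion

Human noise need not give an aligned assistant a reason to hide information. For humans who weigh reward against effort, the incentive is determined by one property of the assistant's prior. Ironing enforces that property at the smallest possible worst-case cost.

**Limitations and Future Work.** We assume that **A** commits to a policy and that **H** knows it. Our guarantees average over types, so information may still lower the return of a particular type. Effort depends only on **H**'s action probabilities, which excludes myopia and state-dependent biases. Our lower bounds use long games or large action sets, so small games may have a lower price of transparency. Whether real users anticipate their own effort is an empirical question.

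## Impact Statement

These results identify a modeling choice that affects whether an assistant is rewarded for withholding information. Replacing a distribution over human rationality with a point estimate can create that incentive. The results assume a shared reward function and offer no protection against a misaligned assistant.

## A. Proofs of the Positive Results in Section 4

Policy spaces are countable products of simplices, so they are compact and metrizable. The functions $J$ and $C_c$ are jointly continuous, being uniform limits of continuous finite-horizon sums. Hence $W_{c,\beta}(\pi)$ is continuous in $(c,1/\beta,\pi)$. Since **H** has a zero-cost policy, $W$ lies between the least and greatest possible returns.

### A.1 The Envelope Formula

**Lemma A.1.** *Let $J$ and $C$ be continuous on a compact metric space, with $\min C=0$. Let $W_\beta=\max(J-C/\beta)$, and let $J_\beta$ be the largest value of $J$ among the maximizers. Then $J_\beta$ is nondecreasing, is right-continuous, and tends to $J_\infty$ as $\beta\to\infty$. For $\lambda>0$ and $\beta,B\in(0,\infty]$,*

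$$\lambda W_{\lambda\beta}\ge W_\beta+(\lambda-1)J_\beta,\tag{2}$$

$$W_B=\mathbb E\,J_{UB},\qquad U\sim\mathrm{Unif}(0,1).\tag{3}$$

*Proof.* We have $\lambda W_{\lambda\beta}=\max(\lambda J-C/\beta)$. Evaluating at the selected maximizer for $\beta$ gives (2).

Let $F(\beta)=\max(\beta J-C)$. This function is Lipschitz and $F(0)=0$. By (2), for $0<\beta<\beta'<\infty$,

$$J_\beta\le\frac{F(\beta')-F(\beta)}{\beta'-\beta}\le J_{\beta'}.$$

So $J_\beta$ is nondecreasing. As $\beta'\downarrow\beta$, limit points of maximizers for $\beta'$ are maximizers for $\beta$, so $J_{\beta'}\to J_\beta$. Thus $J_\beta$ is the right derivative of $F$, and $BW_B=F(B)=\int_0^BJ_\beta\,\mathrm d\beta$. This is (3) for finite $B$, and the case $B=\infty$ is immediate. Finally, $J_\infty-\max C/\beta\le J_\beta\le J_\infty$. ∎

In particular, $J_{c,\beta}(\pi)$ is a pointwise limit of continuous difference quotients, so it is measurable in the type.

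### A.2 Proof of Proposition 4.3

Fix $c$ with $S_c$ convex. Let $\rho_c$ be the right-continuous nonincreasing density, which tends to 0 at infinity. Define $\nu_c(\mathrm dB)=-B\,\mathrm d\rho_c(B)$ on $(0,\infty)$, and give $\infty$ the mass $S_c(\infty)=\mu(\beta=\infty\mid c)$. By Tonelli's theorem, for $b\ge0$,

$$\int(1-b/B)_+\,\nu_c(\mathrm dB)=\int_b^\infty\rho_c(x)\,\mathrm dx+S_c(\infty)=S_c(b).$$

Taking $b=0$ shows that $\nu_c$ is a probability measure. The identity then says that, for $B\sim\nu_c$ independent of $U$, the product $UB$ has the conditional law of $\beta$. This is Khinchine's representation.

The kernel $\nu_c$ is measurable in $c$, because $\nu_c((b,\infty])=S_c(b)+b\rho_c(b)$. Let $\nu$ draw $c$ as $\mu$ does, and then draw $B\sim\nu_c$. Averaging (3) over $\nu$ proves the proposition. ∎

### A.3 Two Lemmas About Garbling

Let $p_\pi(h)=\sum_\xi p_\pi(h,a,\xi)$, which does not depend on $a$. The *plan* of $\sigma$ consists of the product $x(h)$ of its probabilities for the actions in $h$, together with $x(h,a)=x(h)\sigma(a\mid h)$. Plans are exactly the nonnegative solutions of

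$$x(\theta)=1,\qquad\sum_ax(h,a)=x(h),\qquad x(h\,a\,o)=x(h,a).$$

Under $(\sigma,\pi)$, the probability of $(h,a,\xi)$ is $x(h,a)\,p_\pi(h,a,\xi)$.

**Lemma A.2.** *If $\pi\succeq\hat\pi$, then for every $\hat\sigma$ there is a $\sigma'$ with $J(\sigma',\pi)=J(\hat\sigma,\hat\pi)$ and $C_c(\sigma',\pi)\le C_c(\hat\sigma,\hat\pi)$ for every convex $c:\Delta(\mathcal A)\to[0,\infty]$. Hence $W_{c,\beta}(\pi)\ge W_{c,\beta}(\hat\pi)$.*

*Proof.* Let $\hat x$ be the plan of $\hat\sigma$. Put

$$x(h)=\sum_{\hat h}G(\hat h\mid h)\hat x(\hat h),\qquad x(h,a)=\sum_{\hat h}G(\hat h\mid h)\hat x(\hat h,a).$$

Since $G$ does not look ahead, $x$ is a plan. Let $\sigma'$ be its policy. By (1), for every $\xi$,

$$\sum_{h,a}x(h,a)p_\pi(h,a,\xi)=\sum_{\hat h,a}\hat x(\hat h,a)p_{\hat\pi}(\hat h,a,\xi).$$

So the expected returns agree.

When $x(h)>0$, the distribution $\sigma'(\cdot\mid h)$ is the average of the $\hat\sigma(\cdot\mid\hat h)$ with weights $G(\hat h\mid h)\hat x(\hat h)/x(h)$. Jensen's inequality, with $0\cdot\infty=0$, gives

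$$x(h)\,c\big(\sigma'(\cdot\mid h)\big)\le\sum_{\hat h}G(\hat h\mid h)\,\hat x(\hat h)\,c\big(\hat\sigma(\cdot\mid\hat h)\big).\tag{4}$$

Multiply by $\gamma^tp_\pi(h)$, sum over histories, and use (1). ∎

**Lemma A.3.** *Every policy is a garbling of a transparent policy.*

*Proof.* The identity is a filter and compositions of filters are filters, so $\succeq$ is a preorder. Filters form a compact set, and (1) is a closed condition on $(\pi,G)$. Hence each set $\{\pi:\pi\succeq\hat\pi\}$ is compact. By the finite intersection property, every chain has an upper bound. Zorn's lemma gives a maximal policy above any given one, and maximal policies are transparent by definition. ∎

### A.4 Sufficiency in Theorem 4.2

Let $\mu$ be monotone. Proposition 4.3 and Lemma A.2 give statement 2. By Proposition 4.3 and bounded convergence, $J_\mu$ is continuous, so an optimal $\hat\pi$ exists. Lemma A.3 gives a transparent $\pi\succeq\hat\pi$, which is optimal by statement 2. This proves statement 3. ∎

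### A.5 Proof of Theorem 4.4

The difference $W_{c,B}(\pi)-W_{c,B}(\hat\pi)$ is nonnegative and continuous in $B$. Its $\nu$-mean is zero, because $\hat\pi$ is optimal. For almost every $c$, it therefore vanishes on the support of $\nu_c$. Since $\rho_c$ is strictly decreasing where positive, this support contains almost every finite $\beta$.

Fix such a type, and let $\sigma'$ be the policy built from $\hat\sigma$ in Lemma A.2. Its objective value is at least $W_{c,\beta}(\hat\pi)=W_{c,\beta}(\pi)$. So $\sigma'$ attains $W_{c,\beta}(\pi)$, and (4) is an equality whenever $p_\pi(h)>0$. Strict convexity gives $\sigma'(\cdot\mid h)=\hat\sigma(\cdot\mid\hat h)$ whenever $p_\pi(h)G(\hat h\mid h)\hat x(\hat h)>0$. These are the pairs in the theorem.

It remains to compare $\sigma'$ with $\sigma$. The average of their plans has the average return and at most the average cost. Its cost is strictly smaller if the two policies differ at a history that both reach. Both are maximizers, so this cannot happen. By induction on history length, they reach the same histories and agree there. ∎

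### A.6 Proofs of the Corollaries

*Corollary 4.5.* Any $\pi$ can be implemented by drawing an action in advance at each assistant history, which gives a random deterministic policy $d$. Both $J(\sigma,\cdot)$ and $C_c(\sigma,\cdot)$ average over this draw. Hence $W_{c,B}(\pi)\le\mathbb E_dW_{c,B}(d)$. By Proposition 4.3, some deterministic $d$ is optimal. Regard it as a function of **A**'s observations.

Being a noisy copy is a preorder on a finite set. So each $\hat u$ is a noisy copy of a non-interfering action $\eta(\hat u)$, through some kernel $K_{\hat u}$. Let $d'=\eta\circ d$.

Let $f$ map **H**'s observation to **A**'s. Define

$$G(\hat h\mid h)=\prod_{j=1}^tK_{\hat u_{j-1}}(\hat o_j\mid o_j,a_{j-1}),\qquad\hat u_j=d\big(f(o_1),\dots,f(o_j)\big).$$

To verify (1), fix the states and **A**'s observations. On paths of positive probability, this fixes every $\hat u_j$. Summing over each $o_j$ then turns the observation kernel of $\eta(\hat u_{j-1})$ into that of $\hat u_{j-1}$, by Definition 3.2. Transitions and rewards are unchanged. Thus $d'\succeq d$, and $d'$ is optimal. ∎

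*Corollary 4.6.* Apply Lemma A.1 to the compact set of garblings of $P$. As in Appendix A.2, the principal's payoff is $\mathbb E_B\max_Q[J(Q)-C(Q)/B]$, with $Q$ ranging over that set. Full disclosure makes the set largest. ∎

## B. Necessity in Theorem 4.2

### B.1 Menu Games

Fix $q_1,\dots,q_k\in\Delta(\mathcal A)$. A *task* is a pair $(r,w)$ with $r\ge0$ and $w\in\mathbb R^k_{\ge0}$. A *menu* is a finite nonempty list of tasks, each marked *open* or *locked*.

For large $N$, put $\ell=\lceil\sqrt N\rceil$ and define the following undiscounted POAG.

1. Nature draws a code uniformly from $\mathcal A^\ell$.
2. At step 0, **A** plays `show` or `hide`. After `show`, both players observe the code. All other observations are null, and **A**'s later actions have no effect.
3. **H**'s next $\ell$ actions select a task $(r,w)$ through a fixed surjection. Her following $\ell$ actions guess the code.
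4. She then plays $k$ consecutive blocks of lengths $\lceil Nw_j\rceil$. Irrelevant steps pad the game to a common horizon.
5. The only reward comes at the last step. It is $Nr$ if two conditions hold, and 0 otherwise. Her action frequencies in each nonempty block $j$ must be within $N^{-1/3}$ of $q_j$ in the sup norm. If the task is locked, her guess must also be correct.

The state records the time, the code and **H**'s past actions. The action `hide` is interfering both under Definition 3.2 and under the action-level definition of Emmons et al.

Every policy is a garbling of `show`, because a filter can erase the code with the required probability. If a policy hides with positive probability, no filter can recover the code with certainty. So the transparent policies are those that always show. Each of statements 2 and 3 of Theorem 4.2 therefore implies

$$J_\mu(\texttt{show})\ge J_\mu(\texttt{hide})\quad\text{in every menu game.}\tag{5}$$

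For $z\in\mathbb R^k_{\ge0}$, let $\Phi_{\rm all}(z)$ be the maximum of 0 and the values $r-w\cdot z$ over all tasks. Define $\Phi_{\rm open}$ in the same way using only open tasks. For a type $(c,\beta)$, put

$$Z=\big(c(q_1),\dots,c(q_k)\big)/\beta.$$

**Lemma B.1.** *For every type, as $N\to\infty$,*

$$W_{c,\beta}(\texttt{show})/N\to\Phi_{\rm all}(Z),\qquad W_{c,\beta}(\texttt{hide})/N\to\Phi_{\rm open}(Z).$$

*Proof.* Call a task *available* if it is open or the code is shown.

*Lower bound.* Always playing a zero of $c$ earns at least 0. For an available task, **H** can select it, enter the code if needed, sample independently from $q_j$ in block $j$, and otherwise play a zero of $c$. By Chebyshev's inequality, she is paid with probability $1-o(1)$. Her cost divided by $\beta$ is $Nw\cdot Z+o(N)$.

*Upper bound.* Fix any $\sigma$. Each nonempty block of each task is a fixed time interval of length $\Theta(N)$. On that interval, compare her action frequencies with the average of her distributions $\sigma(\cdot\mid h_t)$. The difference is an average of bounded martingale differences, so its mean square is $O(1/N)$.

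By Chebyshev's inequality and a union bound, all these differences are at most $N^{-1/3}$, outside an event of probability $o(1)$ uniformly in $\sigma$. Under `hide`, add the event of a correct guess, which has probability $|\mathcal A|^{-\ell}$. The exceptional event contributes at most $o(N)$ to her objective.

Outside this event, an unpaid human has realized objective at most 0. If she is paid for $(r,w)$, then that task is available, and her average distribution in block $j$ is within $2N^{-1/3}$ of $q_j$. By convexity and uniform continuity of $c$, the block costs at least $Nw_jc(q_j)-o(N)$. Her realized objective is then at most $N(r-w\cdot Z)+o(N)$. ∎

### B.2 Inequality (5) Forces Monotonicity

**Step 1: from games to menus.** For $\lambda\ne1$, write

$$D_\lambda\Phi(z)=\frac{\lambda\Phi(z/\lambda)-\Phi(z)}{\lambda-1}.$$

Let $0<\lambda'<1<\lambda$. Use (2) with $\lambda$ to bound $J_{c,\beta}(\texttt{show})$ from above, and with $\lambda'$ to bound $J_{c,\beta}(\texttt{hide})$ from below. Substitute into (5) and divide by $N$. Since $0\le W/N\le\max r$, Lemma B.1 and bounded convergence give

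$$\mathbb E\,D_\lambda\Phi_{\rm all}(Z)\ge\mathbb E\,D_{\lambda'}\Phi_{\rm open}(Z).\tag{6}$$

**Step 2: from menus to test functions.** Let $g\ge0$ be smooth and compactly supported on $\mathbb R^k$. Put

$$\Psi_0(z)=\Lambda\sum_je^{-z_j},\qquad\Psi_1=\Psi_0+g.$$

For large $\Lambda$, both functions are positive, convex and nonincreasing in each coordinate, because the derivatives of $\Psi_0$ dominate those of $g$ on the support of $g$. Both are bounded on $\mathbb R^k_{\ge0}$.

The tangent plane of $\Psi_i$ at $y\in\mathbb R^k_{\ge0}$ is $r-w\cdot z$, where $w=-\nabla\Psi_i(y)\ge0$ and $r=\Psi_i(y)+w\cdot y\ge0$. So every such tangent plane is a task.

Take a dense sequence $y_1,y_2,\dots$ in $\mathbb R^k_{\ge0}$. In the $n$th menu, let the open tasks be the tangents of $\Psi_0$ at $y_1,\dots,y_n$, and let the locked tasks be those of $\Psi_1$. As $n\to\infty$, we have $\Phi_{\rm open}\uparrow\Psi_0$ and $\Phi_{\rm all}\uparrow\max(\Psi_0,\Psi_1)=\Psi_1$. By bounded convergence, (6) gives

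$$\mathbb E\,D_\lambda\Psi_1(Z)\ge\mathbb E\,D_{\lambda'}\Psi_0(Z).$$

Let $\mathcal L\Psi(z)=\Psi(z)-z\cdot\nabla\Psi(z)$. The derivative of $\lambda\Psi(z/\lambda)$ in $\lambda$ is $(\mathcal L\Psi)(z/\lambda)$. Each $\mathcal L\Psi_i$ is bounded and continuous on $\mathbb R^k_{\ge0}$. We may therefore let $\lambda,\lambda'\to1$ and cancel $\Psi_0$, obtaining

$$\mathbb E\,\mathcal Lg(Z)\ge0.\tag{7}$$

**Step 3: a scaling inequality.** Apply (7) to $g(\cdot/\lambda)$. This shows that $\lambda\,\mathbb E\,g(Z/\lambda)$ is nondecreasing in $\lambda$, which is the generalized unimodality condition of Olshen and Savage (1970). So $\mathbb E\,g(Z)\le\lambda\,\mathbb E\,g(Z/\lambda)$ for $\lambda>1$. Since $g$ was arbitrary, the law of $Z$ is at most $\lambda$ times the law of $Z/\lambda$.

The points $q_1,\dots,q_k$ were also arbitrary. Hence

$$\mu\big(c/\beta\in E\big)\le\lambda\,\mu\big(c/(\lambda\beta)\in E\big)$$

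for every cylinder set $E$ of continuous functions on $\Delta(\mathcal A)$. The cylinder sets form an algebra generating the Borel sets. By the monotone class theorem, the inequality holds for every Borel $E$.

**Step 4: convexity.** By our normalization, a nonzero function $c/\beta$ determines $c$ and $\beta$ continuously. For a Borel set $D$ of shapes and an interval $I\subset(0,\infty)$, take $E=\{c/b:c\in D,\ b\in\lambda I\}$. This gives

$$\mu(c\in D,\ \beta\in\lambda I)\le\lambda\,\mu(c\in D,\ \beta\in I).$$

Use the countably many choices $\lambda=2^{1/2^n}$ and $I=[\lambda^j,\lambda^{j+1})$, with $n\ge0$ and $j\in\mathbb Z$. For almost every $c$, all of the inequalities

$$S_c(\lambda^{j+1})-S_c(\lambda^{j+2})\le\lambda\big(S_c(\lambda^j)-S_c(\lambda^{j+1})\big)$$

hold. Each grid interval is $\lambda$ times as long as the previous one, so $S_c$ has nondecreasing slopes along each grid $\{\lambda^j\}$. The grids are nested, their union is dense, and $S_c$ is left-continuous. Thus $S_c$ is convex on $(0,\infty)$.

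We have shown that (5) implies monotonicity. If $\mu$ is not monotone, some menu game violates (5), and statements 2 and 3 both fail in that game. ∎

## C. Proofs for Section 5

We first check that $\breve\mu$ exists. The function $\breve S$ is bounded and convex, so it is nonincreasing, and it is continuous on $(0,\infty)$. It lies between the constant $\mu(\beta=\infty)$ and $S$, so it has the same limit at infinity as $S$. For each $\epsilon>0$ it also lies above the convex function $S(\epsilon)(1-b/\epsilon)_+$. Hence $\breve S(0+)=\breve S(0)=1$.

### C.1 The Guarantees in Theorem 5.1

Fix a policy $\pi'$. By Lemma A.1 and nonnegativity of returns, there is a nonnegative measure $m$ on $[0,\infty)$ with $J_{c,\beta}(\pi')=m([0,\beta])$. Its total mass is $J_{c,\infty}(\pi')\le\bar R$. By Tonelli's theorem,

$$J_\mu(\pi')=\int S\,\mathrm dm,\qquad J_{\breve\mu}(\pi')=\int\breve S\,\mathrm dm.$$

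So every policy satisfies

$$J_\mu(\pi')\ge J_{\breve\mu}(\pi')\ge\max\big\{\kappa J_\mu(\pi'),\ J_\mu(\pi')-\delta\bar R\big\}.$$

If $\pi$ is optimal for $\breve\mu$, then $J_\mu(\pi)\ge J_{\breve\mu}(\pi)\ge J_{\breve\mu}(\pi')$ for all $\pi'$. Taking the supremum over $\pi'$ gives both guarantees. By Theorem 4.2, $\pi$ can be chosen transparent. ∎

### C.2 Tightness in Theorem 5.1

If $S=\breve S$, then $\kappa=1$ and $\delta=0$, which cannot be improved. Otherwise, both constants are approached at points $b$ with $\breve S(b)<S(b)$. Fix such a $b$ and an $\epsilon>0$.

The convex envelope is the infimum over chords. So there are $0\le b_1<b<b_2$ and $p\in(0,1)$ with

$$b=pb_1+(1-p)b_2,\qquad pS(b_1)+(1-p)S(b_2)<\breve S(b)+\epsilon.$$

Multiply $b,b_1,b_2$ by a common factor slightly below 1, obtaining $b',b_1',b_2'$. Choose the factor so that none of these is an atom of $\mu$. By left-continuity of $S$, we can keep $pS(b_1')+(1-p)S(b_2')<\breve S(b)+\epsilon$.

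Take $k=1$ and a point $q_1$ with $c(q_1)>0$. Use a menu with two tasks:

- an open, thorough task $\big(1,\ b'/c(q_1)\big)$;
- a locked shortcut $\big(p,\ pb_1'/c(q_1)\big)$.

Returns lie in $[0,N]$. By Lemma B.1, for finite $\beta$,

$$\beta W_{c,\beta}(\texttt{hide})/N\to(\beta-b')_+,$$

$$\beta W_{c,\beta}(\texttt{show})/N\to\max\{0,\ p(\beta-b_1'),\ \beta-b'\}=p(\beta-b_1')_++(1-p)(\beta-b_2')_+.$$

The left sides are convex in $\beta$, with right derivatives $J_{c,\beta}/N$. These derivatives converge wherever the limit is differentiable. For $\beta=\infty$, both returns divided by $N$ tend to 1. Bounded convergence gives

$$J_\mu(\texttt{hide})/N\to S(b')\ge S(b),$$

$$J_\mu(\texttt{show})/N\to pS(b_1')+(1-p)S(b_2')<\breve S(b)+\epsilon.$$

Every transparent policy earns $J_\mu(\texttt{show})$, while $\mathrm{OPT}\ge J_\mu(\texttt{hide})$. Letting $\epsilon\to0$ and optimizing over $b$ proves both tightness claims. ∎

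### C.3 Proof of Corollary 5.2

If $\beta=\beta_0$ is known, then $S$ is the indicator of $[0,\beta_0]$ and $\breve S(b)=(1-b/\beta_0)_+$. Evaluating at $\beta_0$ gives $\kappa=0$ and $\delta=1$.

In the log-uniform case, rescale the support to $[1,e^L]$. Then $S=1$ on $[0,1]$, and $S(b)=(1-\log b/L)_+$ is convex on $[1,\infty)$. The line $1-b/(eL)$ passes through $(0,1)$ and is tangent to $1-\log b/L$ at $b=e$. So $\breve S$ equals this line on $[0,e]$ and equals $S$ afterward.

On $[0,1]$, the gap and the ratio are both worst at $b=1$, where they equal $1/(eL)$ and $\kappa_0=1-1/(eL)$. On $[1,e]$, the gap is convex and vanishes at $e$, so it is at most $1/(eL)$. On the same interval, $\breve S-\kappa_0S$ is concave and nonnegative at both ends, so the ratio is at least $\kappa_0$. ∎

## D. Proof of Theorem 6.2

**Part 1.** Suppose $V=V_\varphi$ is convex, and let $c(q)=\sup_y[q\cdot y-V(y)]$. Since $V(0)=0$, we have $c\ge0$. Since $V(y)\le\max_ay_a$, the function $c$ is infinite outside $\Delta(\mathcal A)$. A finite convex function has a subgradient everywhere, so

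$$V(y)=\max_{q\in\Delta(\mathcal A)}\big[q\cdot y-c(q)\big].$$

By perfect recall, **H**'s beliefs at a history do not depend on her own policy. Her expected remaining reward $v$ satisfies

$$v(h)=V(Q(h,\cdot)),\qquad Q(h,a)=\mathbb E\big[r_t+v(h_{t+1})\mid h,a\big],$$

with $v=0$ after the last step. This is the Bellman recursion for maximizing $J-C_c$. Her expected return therefore equals $\max_\sigma[J(\sigma,\pi)-C_c(\sigma,\pi)]$. By Lemma A.2, garbling cannot raise it.

Conversely, suppose $V(py+(1-p)y')>pV(y)+(1-p)V(y')$. Let **H** make one decision, with payoff vector $y$ with probability $p$ and $y'$ otherwise. Hiding the vector is strictly better than showing it.

**Part 2.** If $\mu$ is monotone, Proposition 4.3 applied to one Boltzmann decision gives

$$V_\varphi(y)=\mathbb E_{B\sim\nu}\Big[\frac1B\log\Big(\frac1{|\mathcal A|}\sum_ae^{By_a}\Big)\Big],$$

where the integrand is $\max_ay_a$ at $B=\infty$. This is convex.

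Conversely, give one action payoff $Nd$, with $d>0$, and give $\lceil e^N\rceil$ other actions payoff 0. Then

$$\frac{V_\varphi(Nd,0,\dots,0)}N\to d\,\tilde S(1/d),\qquad\tilde S(b)=\mu(\beta>b)+\tfrac12\mu(\beta=b).$$

If every $V_\varphi$ is convex, then so is $g(d)=d\,\tilde S(1/d)$, and hence so is its perspective $\tilde S(b)=b\,g(1/b)$. In particular, $\tilde S$ is continuous on $(0,\infty)$. So $\mu$ has no finite atoms, and $S=\tilde S$ is convex.

**Part 3.** Choose $b>0$ such that $\mu(b<\beta<2b)>0$ and none of $2b/3,\ b,\ 4b/3,\ 2b$ is an atom. This is possible because the first condition defines a nonempty open set and the second excludes countably many values.

**H** has one correct action, known to her, and $\lceil e^{Nb}\rceil$ others. Nature draws $d$ uniformly from $\{1/2,3/2\}$. The return is $Nd$ if **H** plays correctly at both steps, and 0 otherwise. At step 0, **A** chooses whether $d$ is shown before step 1. As in Appendix B.1, the transparent policies are those that always show.

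When the correct action is worth $Ny$ and the others are worth 0, **H** chooses it with probability

$$\psi_N(y)=\frac{e^{\beta Ny}}{e^{\beta Ny}+\lceil e^{Nb}\rceil}.$$

If $y_N\to y$, then $\psi_N(y_N)$ tends to 1 when $\beta y>b$, and to 0 when $\beta y<b$. Her expected return divided by $N$ is $v_N\psi_N(v_N)$, where $Nv_N$ is her expected reward after a correct first action.

Under `hide`, $v_N=\psi_N(1)$. The normalized return tends to 0 for $\beta<b$ and to 1 for $\beta>b$.

Under `show`, $v_N=\mathbb E[d\,\psi_N(d)]$. This tends to 0 for $\beta<2b/3$, to $3/4$ for $2b/3<\beta<2b$, and to 1 for $\beta>2b$. So the normalized return tends to 0 for $\beta<4b/3$, to $3/4$ for $4b/3<\beta<2b$, and to 1 for $\beta>2b$.

At $\beta=\infty$, both policies earn $N$. By bounded convergence, the normalized advantage of `hide` tends to at least $\frac14\mu(b<\beta<2b)>0$. For large $N$, no transparent policy is optimal. ∎
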